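# A short Lyapunov proof of convergence for the distributed extended stochastic gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan, Yan, Chen, and Liu proved that a distributed extended stochastic gradient algorithm identifies the system and noise parameters of a regression model with colored noise almost surely. We give a short proof of their theorem that uses two applications of the Robbins–Siegmund theorem and no products of random matrices. As in their work, the network is undirected and connected, the noise model satisfies a strictly positive-real condition, and the driving noise is a martingale difference sequence with bounded conditional variance. The accumulated regressor energies are comparable across sensors, tend to infinity, and grow by a bounded factor per step. In this setting the condition number of the network information matrix may grow like the logarithm of the energy, rather than the cube root of the logarithm, and one diffusion round per step suffices. The logarithm cannot be replaced by a higher power of it.

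**Key words.** distributed identification, stochastic gradient algorithm, colored noise, nonpersistent excitation, Lyapunov function

**MSC codes.** 93B30, 93E12, 68W15

## 1. Introduction

In distributed identification, the sensors of a network estimate a common parameter by exchanging information with their neighbors. The stochastic gradient (SG) algorithm suits this task because its updates are cheap. Its analysis is delicate when the regressors come from a feedback loop, since they need not be independent, stationary, or persistently exciting.

For one sensor, Chen and Guo [1, 3] reduced strong consistency to the convergence of a product of random matrices. They proved convergence when the condition number of the information matrix is $O((\log r_k)^{1/3})$, where the accumulated regressor energy $r_k$ tends to infinity and $r_k=O(r_{k-1})$. In [2] they showed that exponents above $1$ are insufficient, and conjectured that exponents up to $1$ suffice. Yao and Zhang [11] recently covered all exponents below $1$ by a sharper estimate of the product over blocks of time. They left the endpoint open.

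For networks, Gan and Liu [4] treated martingale difference noise with exponent $1/3$. Gan, Yan, Chen, and Liu [5] extended this to colored noise, where past noise values in the regressor must be replaced by estimates. The proof of their main result, [5, Theorem 4.10], has four parts:

- an energy estimate;
- a reduction to a matrix product built from the estimated regressors, with the noise term controlled by [4];
- a long comparison of that product with the one built from the true regressors;
- the convergence theorem of [4] for the latter product.

In this paper we keep the energy estimate and replace the other three parts by one further Lyapunov inequality. The energy estimate shows that the norm of the estimation error converges. The second Lyapunov function is the quadratic form of a normalized information matrix, evaluated at the current error. A one-step computation with it shows that the limit is zero. No transition matrices, time blocks, or martingale tail estimates are needed, and the only convergence theorem we import is that of Robbins and Siegmund [9]. The intermediate results of [5] on transition matrices are neither used nor reproved.

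Under the remaining hypotheses of [5, Theorem 4.10], the argument raises the exponent from $1/3$ to $1$ and removes the requirement that the number of diffusion rounds be at least the diameter of the graph. For one sensor, under the same noise and growth assumptions, it gives the endpoint left open in [11].

Several ingredients are borrowed. Our first Lyapunov function is essentially that of [5, Lemma 4.6], and the method goes back to Goodwin, Ramadge, and Caines [6]. The comparison of true and estimated regressor energies corresponds to [5, Lemma 4.8]. Lower bounds that combine local information with the graph Laplacian appear in [4], and sums weighted by the regressor energy appear in [11]. Supplementing a weak Lyapunov function with a quadratic form in the accumulated excitation is known in deterministic stability theory as strictification [7, 8, 10]. Our contribution is a version of that device which runs on the random time scale of the SG algorithm and absorbs the noise, the consensus term, and the regressor mismatch together.

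Section 2 collects preliminaries, and section 3 describes the model and the algorithm. Section 4 states the main theorem and derives it from three lemmas, which are proved in section 5. Section 6 shows that the exponent is sharp, and section 7 concludes.

## 2. Preliminaries

### 2.1. Matrices

We write $|A|$ for the Frobenius norm, $\langle A,B\rangle=\operatorname{Tr}(A^TB)$ for its inner product, and $\|A\|$ for the spectral norm. For $P\ge0$ put $|A|_P^2=\langle A,PA\rangle$. Then

$$
|A-B|_P^2\le(1+t)|A|_P^2+(1+t^{-1})\|P\|\,|B|^2,\qquad t>0. \tag{2.1}
$$

The symbols $\operatorname{col}$ and $\operatorname{diag}$ denote vertical and block diagonal stacking. We write $a_k\lesssim b_k$, or $a_k=O(b_k)$, if $a_k\le Kb_k$ with a finite $K$ that may depend on the sample path but not on $k$. If both $a_k\lesssim b_k$ and $b_k\lesssim a_k$, we write $a_k\asymp b_k$.

### 2.2. Graphs

The network has $n$ sensors and a symmetric, nonnegative weight matrix $\mathcal A=[a_{il}]$ whose rows sum to one. Sensors $i$ and $l$ are neighbors when $a_{il}>0$. Let $\mathscr L=(I_n-\mathcal A)\otimes I_m$, so that $\|\mathscr L\|\le2$.

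If the graph is connected, the kernel of $\mathscr L$ consists of the vectors whose $n$ blocks are equal. Hence there is a constant $\kappa$ such that every $v=\operatorname{col}\{v^1,\dots,v^n\}\in\mathbb R^{mn}$ satisfies

$$
|v^i-v^l|\le\kappa|\mathscr Lv|\qquad\text{for all } i,l. \tag{2.2}
$$

### 2.3. Stochastic processes

Let $\{\mathscr F_k\}$ be a filtration and write $\mathbb E_k=\mathbb E(\cdot\mid\mathscr F_k)$.

**Lemma 2.1** (Robbins–Siegmund [9]). *Let $V_k,\eta_k,\xi_k$ be finite, nonnegative, $\mathscr F_k$-measurable random variables with*

$$
\mathbb E_kV_{k+1}\le V_k-\eta_k+\xi_k,\qquad k\ge1.
$$

*If $\sum_k\xi_k<\infty$ almost surely (a.s.), then a.s. $V_k$ has a finite limit and $\sum_k\eta_k<\infty$.*

The summability of $\xi_k$ is required only along sample paths, so we may verify it using random constants.

## 3. Problem formulation

### 3.1. System description

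Sensor $i$ observes

$$
y_{k+1}^i=\theta_0^T\phi_k^{0,i}+C(z)\omega_{k+1}^i,\qquad C(z)=I_{m_1}+C_1z+\dots+C_rz^r,\qquad k\ge0.
$$

Here $y_k^i,\omega_k^i\in\mathbb R^{m_1}$, $\phi_k^{0,i}\in\mathbb R^{m_2}$, $r\ge0$, $z$ is the backward shift, and $\omega_k^i=0$ for $k\le0$. With $m=m_2+rm_1$, define the unknown parameter and the true regressor by

$$
\theta^T=[\theta_0^T,C_1,\dots,C_r],\qquad \varphi_k^{0,i}=\operatorname{col}\{\phi_k^{0,i},\omega_k^i,\dots,\omega_{k-r+1}^i\}\in\mathbb R^m.
$$

The model becomes $y_{k+1}^i=\theta^T\varphi_k^{0,i}+\omega_{k+1}^i$.

### 3.2. The algorithm and its error equation

**Algorithm 3.1** ([5]). Fix step sizes $\mu,\nu>0$, an integer $Q\ge1$, and arbitrary deterministic initial estimates $\hat\theta_0^i$. Set $\hat\omega_k^i=0$ for $k\le0$. At each time $k\ge0$, sensor $i$ performs three steps.

*Step 1.* Form the extended regressor and its accumulated energy,

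$$
\varphi_k^i=\operatorname{col}\{\phi_k^{0,i},\hat\omega_k^i,\dots,\hat\omega_{k-r+1}^i\},\qquad r_k^i=1+\sum_{j=1}^k|\varphi_j^i|^2.
$$

*Step 2.* With $\mathcal A^Q=[a_{il}^{(Q)}]$, compute by $Q$ rounds of local averaging

$$
x_k^i=\sum_la_{il}^{(Q)}\frac{|\varphi_k^l|^2}{r_k^l}.
$$

*Step 3.* Put $\hat\omega_{k+1}^i=y_{k+1}^i-(\hat\theta_k^i)^T\varphi_k^i$ and $z_k^i=x_k^i\sum_la_{il}(\hat\theta_k^i-\hat\theta_k^l)$, and update

$$
\hat\theta_{k+1}^i=\hat\theta_k^i+\mu\frac{\varphi_k^i(\hat\omega_{k+1}^i)^T}{r_k^i}-\mu\nu\sum_la_{il}(z_k^i-z_k^l).
$$

For the analysis, introduce

$$
\tilde\theta_k^i=\theta-\hat\theta_k^i,\qquad \zeta_k^i=\hat\omega_k^i-\omega_k^i,\qquad e_k^i=(\tilde\theta_k^i)^T\varphi_k^i,\qquad \psi_k^i=\varphi_k^i-\varphi_k^{0,i}.
$$

The model gives $\zeta_{k+1}^i=e_k^i-\theta^T\psi_k^i$. Therefore, with $\zeta_k^i=0$ for $k\le0$,

$$
\psi_k^i=\operatorname{col}\{0,\zeta_k^i,\dots,\zeta_{k-r+1}^i\},\qquad e_k^i=C(z)\zeta_{k+1}^i. \tag{3.1}
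$$

Let $\widetilde\Theta_k=\operatorname{col}_i\{\tilde\theta_k^i\}$ and $X_k=\operatorname{diag}_i\{x_k^iI_m\}$. Since $\mathscr L\operatorname{col}\{\theta,\dots,\theta\}=0$, the error satisfies

$$
\widetilde\Theta_{k+1}=\widetilde\Theta_k-D_k-M_{k+1}, \tag{3.2}
$$

where

$$
D_k=\mu\operatorname{col}_i\Big\{\frac{\varphi_k^i(\zeta_{k+1}^i)^T}{r_k^i}\Big\}+\mu\nu\mathscr LX_k\mathscr L\widetilde\Theta_k,\qquad 
M_{k+1}=\mu\operatorname{col}_i\Big\{\frac{\varphi_k^i(\omega_{k+1}^i)^T}{r_k^i}\Big\}.
$$

Finally, put

$$
\beta=\mu(1+4\nu),\qquad g_k=\max_i\frac{|\varphi_k^i|^2}{r_k^i},\qquad p_k=\sum_i\frac{|\zeta_{k+1}^i|^2}{r_k^i},\qquad q_k=\nu|\mathscr L\widetilde\Theta_k|_{X_k}^2.
$$

For $k\ge1$ we have $\|X_k\|\le g_k\le1$. The two terms of $D_k$ have norms at most $\mu\sqrt{g_kp_k}$ and $2\mu\sqrt{\nu g_kq_k}$. The Cauchy–Schwarz inequality then yields

$$
|D_k|^2\le\mu\beta g_k(p_k+q_k). \tag{3.3}
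$$

## 4. The main results

### 4.1. Assumptions

The energies and the information matrix of the true regressors are

$$
r_k^{0,i}=1+\sum_{j=1}^k|\varphi_j^{0,i}|^2,\qquad S_k^i=\sum_{j=1}^k\varphi_j^{0,i}(\varphi_j^{0,i})^T,\qquad \Lambda_k=\frac nmI_m+\sum_iS_k^i.
$$

**Assumption 4.1.** The graph is connected.

**Assumption 4.2.** The matrix $C(z)-\frac\beta2I$ is strictly positive-real (SPR). That is, $C(z)+C(z)^*>\beta I$ for all complex $z$ with $|z|=1$.

**Assumption 4.3.** The variables $\phi_k^{0,i}$ and $\omega_k^i$ are $\mathscr F_k$-measurable, $\mathbb E_k\omega_{k+1}^i=0$, and $\sup_k\mathbb E_k|\omega_{k+1}^i|^2<\infty$ a.s.

**Assumption 4.4.** Almost surely,

(a) $\max_ir_k^{0,i}=O(\min_ir_k^{0,i})$;

(b) $r_k^{0,i_1}=O(r_{k-1}^{0,i_1})$ and $r_k^{0,i_2}\to\infty$ for some sensors $i_1,i_2$.

**Assumption 4.5** (cooperative excitation). Almost surely, as $k\to\infty$,

$$
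\frac{\lambda_{\max}(\Lambda_k)}{\lambda_{\min}(\Lambda_k)}=O\Big(\log\max_ir_k^{0,i}\Big).
$$

*Remark 4.1.* Assumptions 4.1–4.4 are hypotheses of [5, Theorem 4.10]. That theorem also requires $\beta\le1$, $Q$ at least the diameter of the graph, and Assumption 4.5 with the logarithm raised to the power $1/3$. It is therefore a special case of Theorem 4.4 below.

### 4.2. Convergence results

The first lemma is the energy estimate. It needs no excitation.

**Lemma 4.1.** *Under Assumptions 4.2 and 4.3, a.s. $|\widetilde\Theta_k|$ has a finite limit and*

$$
\sum_k\Big(p_k+q_k+\sum_i\frac{|e_k^i|^2+|\psi_k^i|^2}{r_k^i}\Big)<\infty. \tag{4.1}
$$

To identify the limit, we introduce a time scale common to all sensors,

$$
\rho_k=\sum_ir_k^i,\qquad \alpha_k=1-\frac{\rho_{k-1}}{\rho_k}=\frac1{\rho_k}\sum_i|\varphi_k^i|^2\in[0,1)\quad(k\ge1),
$$

and the normalized information matrix

$$
P_k=\frac1{\rho_k}\Big(I_{mn}+\mathscr L^2+\operatorname{diag}_i\{S_k^i\}+\sum_{j=1}^k\rho_j\mathscr LX_j\mathscr L\Big). \tag{4.2}
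$$

This matrix is built from the true regressors, so Assumption 4.5 will apply to it directly.

**Lemma 4.2.** *Under Assumptions 4.1–4.3 and 4.4(a), a.s. $r_k^i\asymp r_k^{0,i}\asymp\rho_k$ for every $i$, and*

$$
g_k\lesssim\alpha_k,\qquad \|P_k\|\lesssim1,\qquad \lambda_{\min}(P_k)\gtrsim\frac{\lambda_{\min}(\Lambda_k)}{\rho_k}.
$$

The next lemma is the central step.

**Lemma 4.3.** *Under the assumptions of Lemma 4.2, $\sum_k\alpha_k|\widetilde\Theta_k|_{P_k}^2<\infty$ a.s.*

The three lemmas are proved in section 5.

**Theorem 4.4.** *Under Assumptions 4.1–4.5, for every $Q\ge1$ and all initial estimates, Algorithm 3.1 satisfies $\hat\theta_k^i\to\theta$ a.s. for every sensor $i$.*

*Proof.* By Lemmas 4.2 and 4.3, a.s.

$$
\sum_k\alpha_k\frac{\lambda_{\min}(\Lambda_k)}{\rho_k}\,|\widetilde\Theta_k|^2<\infty. \tag{4.3}
$$

Lemma 4.2 and Assumption 4.4(b) give $\rho_k\to\infty$ and $\rho_k\lesssim\rho_{k-1}$. Moreover,

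$$
m\lambda_{\max}(\Lambda_k)\ge\operatorname{Tr}\Lambda_k=\sum_ir_k^{0,i}\gtrsim\rho_k.
$$

Hence Assumption 4.5 implies, for large $k$,

$$
\alpha_k\frac{\lambda_{\min}(\Lambda_k)}{\rho_k}\gtrsim\frac{\rho_k-\rho_{k-1}}{\rho_k\log\rho_k}\gtrsim\frac{\rho_k-\rho_{k-1}}{\rho_{k-1}\log\rho_{k-1}}\ge\log\log\rho_k-\log\log\rho_{k-1}.
$$

The weights in (4.3) thus have infinite sum, so $\liminf_k|\widetilde\Theta_k|=0$. Since $|\widetilde\Theta_k|$ converges by Lemma 4.1, its limit is zero. ∎

**Corollary 4.5.** *Let $n=1$ and $\mu=1$, and let $C(z)-\frac12I$ be SPR, which is automatic if $r=0$. Under Assumptions 4.3–4.5, the SG estimate converges to $\theta$ a.s.*

*Proof.* Here $\mathscr L=0$, so the algorithm does not depend on $\nu$. By compactness of the unit circle, Assumption 4.2 holds for small $\nu>0$. Apply Theorem 4.4. ∎

*Remark 4.2.* Theorem 4.4 and Corollary 4.5 remain true if Assumptions 4.4 and 4.5 are imposed on the extended regressors $\varphi_k^i$ instead of $\varphi_k^{0,i}$. One deletes the superscript $0$ in the definitions of section 4.1 and in the proofs of Lemmas 4.2 and 4.3 and Theorem 4.4. The terms involving $\psi_k^i$ then disappear from those proofs.

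## 5. Proofs of Lemmas 4.1–4.3

All three proofs take place under Assumption 4.3. By induction, $\hat\theta_k^i$ and $\varphi_k^i$ are $\mathscr F_k$-measurable. So are $\zeta_{k+1}^i=e_k^i-\theta^T\psi_k^i$, $D_k$, and $P_k$.

Let $\sigma_k=\mathbb E_k|M_{k+1}|^2$. Since $\mathbb E_kM_{k+1}=0$, equation (3.2) gives, for every $\mathscr F_k$-measurable $P\ge0$,

$$
\mathbb E_k|\widetilde\Theta_{k+1}|_P^2\le|\widetilde\Theta_k-D_k|_P^2+\|P\|\sigma_k. \tag{5.1}
$$

Furthermore, a.s.

$$
\sum_{k\ge1}\sigma_k\lesssim\sum_i\sum_{k\ge1}\frac{r_k^i-r_{k-1}^i}{(r_k^i)^2}\le n\int_1^\infty\frac{dt}{t^2}<\infty. \tag{5.2}
$$

### 5.1. Proof of Lemma 4.1

By Assumption 4.2 and compactness, there is $c>0$ such that $C(z)+C(z)^*\ge(\beta+c)I$ on the unit circle. Averaging over the circle gives $2-\beta\ge c$.

Apply Parseval's identity to the finite sequence $\zeta_1^i,\dots,\zeta_k^i$, extended by zero. In view of (3.1),

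$$
\sum_{j=0}^{k-1}\Big(2\langle e_j^i,\zeta_{j+1}^i\rangle-(\beta+c)|\zeta_{j+1}^i|^2\Big)\ge0\qquad\text{for all }k\ge1.
$$

By summation by parts, these sums stay nonnegative when their terms are multiplied by the positive nonincreasing weights $1/r_j^i$. Thus, with $s_j=\sum_i\langle e_j^i,\zeta_{j+1}^i\rangle/r_j^i$,

$$
b_k:=\sum_{j=0}^{k-1}\big(2s_j-(\beta+c)p_j\big)\ge0.
$$

We have $\langle\widetilde\Theta_k,D_k\rangle=\mu(s_k+q_k)$. Hence (3.3) and (5.1) with $P=I$ yield, for $k\ge1$,

$$
\mathbb E_k|\widetilde\Theta_{k+1}|^2\le|\widetilde\Theta_k|^2-2\mu(s_k+q_k)+\mu\beta(p_k+q_k)+\sigma_k.
$$

Put $V_k=|\widetilde\Theta_k|^2+\mu b_k\ge0$. Since $b_{k+1}$ is $\mathscr F_k$-measurable and $2-\beta\ge c$,

$$
\mathbb E_kV_{k+1}\le V_k-\mu c(p_k+q_k)+\sigma_k.
$$

By (5.2) and Lemma 2.1, a.s. $V_k$ converges and $\sum_k(p_k+q_k)<\infty$.

By (3.1), both $|e_k^i|^2$ and $|\psi_k^i|^2$ are bounded by a constant times $\sum_{l=0}^r|\zeta_{k+1-l}^i|^2$. As $r_k^i$ is nondecreasing, (4.1) follows from $\sum_kp_k<\infty$.

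Finally, $2|s_k|\le p_k+\sum_i|e_k^i|^2/r_k^i$ is summable. So $b_k$ converges, and therefore so does $|\widetilde\Theta_k|^2=V_k-\mu b_k$. ∎

### 5.2. Proof of Lemma 4.2

Fix a sample path on which (4.1) and Assumption 4.4(a) hold.

*Energies.* A sufficiently late tail of $\sum_j|\psi_j^i|^2/r_j^i$ is at most $1/4$. Hence $\sum_{j=1}^k|\psi_j^i|^2\le K+r_k^i/4$ for all $k$, with some finite $K$. The triangle inequality for the vectors $\operatorname{col}\{1,\varphi_1^i,\dots,\varphi_k^i\}$ and $\operatorname{col}\{1,\varphi_1^{0,i},\dots,\varphi_k^{0,i}\}$ gives

$$
\Big|\sqrt{r_k^i}-\sqrt{r_k^{0,i}}\Big|\le\sqrt K+\tfrac12\sqrt{r_k^i}.
$$

Both energies are at least $1$, so $r_k^i\asymp r_k^{0,i}$. Assumption 4.4(a) now gives $r_k^i\asymp\rho_k$, and hence $g_k\lesssim\alpha_k$.

*Upper bound.* Since $\rho_jg_j\lesssim\rho_j-\rho_{j-1}$,

$$
\rho_k\|P_k\|\le5+\max_ir_k^{0,i}+4\sum_{j=1}^k\rho_jg_j\lesssim\rho_k.
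$$

*Lower bound.* Because $\rho_j\ge r_j^l$ and the rows of $\mathcal A^Q$ sum to one,

$$
1+\sum_{j=1}^k\rho_jx_j^i\ge\sum_la_{il}^{(Q)}r_k^l\gtrsim\rho_k.
$$

By (4.2), uniformly in $v=\operatorname{col}\{v^1,\dots,v^n\}$,

$$
\rho_k|v|_{P_k}^2\gtrsim|v|^2+\sum_i|v^i|_{S_k^i}^2+\rho_k|\mathscr Lv|^2.
$$

For each $l$, write $v^l=v^i+(v^l-v^i)$ and use (2.2) and $\|S_k^i\|\le r_k^{0,i}\lesssim\rho_k$. This gives

$$
\lambda_{\min}(\Lambda_k)|v^l|^2\le|v^l|_{\Lambda_k}^2\le\frac nm|v|^2+2\sum_i\Big(|v^i|_{S_k^i}^2+\|S_k^i\|\,|v^l-v^i|^2\Big)\lesssim\rho_k|v|_{P_k}^2.
$$

Summing over $l$ completes the proof. ∎

### 5.3. Proof of Lemma 4.3

The second Lyapunov function is $U_k=|\widetilde\Theta_k|_{P_{k-1}}^2$. Put also $u_k=|\widetilde\Theta_k|_{P_k}^2$. Definition (4.2) gives the exact relation

$$
u_k=(1-\alpha_k)U_k+h_k,\qquad h_k=\frac1{\rho_k}\sum_i\big|(\tilde\theta_k^i)^T\varphi_k^{0,i}\big|^2+\frac{q_k}\nu.
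$$

Multiplying by $1+\alpha_k$, we obtain

$$
(1+\alpha_k)u_k\le U_k+2h_k. \tag{5.3}
$$

If $\alpha_k=0$, then all $\varphi_k^i$ vanish and $D_k=0$. In that case we read $|D_k|^2/\alpha_k$ as $0$. Apply (5.1) with $P=P_k$, then (2.1) with $t=\alpha_k/2$, and then (5.3):

$$
\begin{aligned}
\mathbb E_kU_{k+1}&\le\Big(1+\frac{\alpha_k}2\Big)u_k+\|P_k\|\Big(\frac{3|D_k|^2}{\alpha_k}+\sigma_k\Big)\\
&\le U_k-\frac{\alpha_k}2u_k+\xi_k,
\end{aligned} \tag{5.4}
$$

where

$$
\xi_k=2h_k+\|P_k\|\Big(\frac{3|D_k|^2}{\alpha_k}+\sigma_k\Big)
$$

is nonnegative and $\mathscr F_k$-measurable.

It remains to check that $\xi_k$ is a.s. summable. We have $(\tilde\theta_k^i)^T\varphi_k^{0,i}=e_k^i-(\tilde\theta_k^i)^T\psi_k^i$, the errors $\tilde\theta_k^i$ are bounded, and $\rho_k\ge r_k^i$. Hence $\sum_kh_k<\infty$ by (4.1). By (3.3) and Lemma 4.2, $|D_k|^2/\alpha_k\lesssim p_k+q_k$ and $\|P_k\|\lesssim1$. The other terms of $\xi_k$ are therefore summable by (4.1) and (5.2).

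Lemma 2.1 applied to (5.4) gives $\sum_k\alpha_ku_k<\infty$ a.s. ∎

## 6. An example

We check that the logarithm in Assumption 4.5 cannot be raised to a power $a>1$. For one sensor this fact is due to Chen and Guo [2].

Take any connected network with $m_1=1$, $m_2=2$, $r=0$, zero noise, and $\beta\le1$. Give all sensors the same initial estimate and the same regressors: $\phi_0^{0,i}=0$ and, for $k\ge1$,

$$
\phi_k^{0,i}=\begin{cases}(1,\,0)^T,&k\text{ odd},\\[2pt] \big(0,\,(\log(k+2))^{-a/2}\big)^T,&k\text{ even}.\end{cases}
$$

Then $r_k^i=r_k^{0,i}\asymp k$, and Assumptions 4.1–4.4 hold. For large $k$, the condition number of $\Lambda_k$ is of order $(\log k)^a$.

The estimates of all sensors remain equal, so the consensus term vanishes. The second component of the error is unchanged at odd steps. At even steps $k\ge2$ it is multiplied by

$$
1-\frac{\mu}{r_k^i(\log(k+2))^a}\in(0,1).
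$$

For $a>1$ the product of these factors is positive. A nonzero initial error in that component therefore does not tend to zero.

## 7. Concluding remarks

We have derived the convergence theorem of [5] from two one-step Lyapunov inequalities. The first makes the error norm converge, and the second forces its limit to be zero. Under Assumptions 4.1–4.4, the argument reaches the critical exponent $1$ in the excitation condition and works for any number of diffusion rounds. It provides no convergence rate, and it relies on the sensors' energies being comparable. Rates at the critical exponent, and networks whose sensors accumulate energy at very different speeds, are natural questions for further work.
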